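\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\ee}{\mathsf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{The quadratic regulator problem with a prescribed rate of decay for Volterra integrodifferential equations: the threshold $e^{-\sqrt t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf \underline{Abstract}:} We study how fast the state and the control of a Volterra integrodifferential equation in $\R^n$ can decay together. This is the finite cost problem for the regulator with weight $e^{2w(t)}$, where $w$ is a regular concave function of sublinear growth. The answer depends on $\int^\infty w(t)t^{-3/2}\dd t$. If the integral converges, the tail of the kernel is analytic and polynomially bounded in a sector, and two rank conditions hold, then a time invariant feedback achieves the rate $e^{-w}$, however slowly the kernel decays. If it diverges, then for an arbitrary kernel the state, its derivative and the control can have this rate from every initial point only if a primitive of the kernel already has it in mean square, up to an exponential polynomial and a power of $t$. For a scalar completely monotone memory we give necessary and sufficient conditions. For scalar equations with a power kernel we find the exact growth of the Riccati operator at the threshold.

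\section{Introduction}

One of the main uses of the quadratic regulator is the construction of feedbacks which impose a given rate of decay. The rate is inserted in the cost as a weight and the horizon is sent to infinity (see~\cite{AM}). The construction succeeds when the weighted cost can be made finite. For systems with persistent memory, the problem on a finite horizon was solved through a Fredholm equation in~\cite{PY}. Pandolfi~\cite{P} derived a Riccati differential equation for it, using a state which contains only the finite history of the process, and this theory was extended to Hilbert spaces in~\cite{AB}. Here we ask which rates can be imposed on these states when the kernel decays slowly.

The existing results suggest that the kernel itself sets the limit. Under sign conditions, the free solutions cannot decay exponentially or polynomially unless the kernel does (see~\cite{Mu,AR,FP}, and~\cite{Sat} for recent two-sided estimates). Boundary feedback does not improve the decay of a viscoelastic body with an algebraically decaying kernel when the creep modes dominate~\cite{HW}. Controllability to rest fails for large classes of kernels~\cite{IP,LZ}. A Hautus test for stabilizability is known under assumptions which make the spectrum determine the decay~\cite{DL}. We shall see that a feedback with memory can do far better than the kernel, but only up to a barrier which does not depend on the kernel.

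The system is
\begin{equation}\label{eq:sys}
x'=Ax+\int_0^tN(t-s)x(s)\dd s+Bu(t),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, the matrices are real and $N\in L^1_{\rm loc}([0,\infty))$. The cost is
\begin{equation}\label{eq:cost}
\int_0^Te^{2w(t)}\left[|x(t)|^2+|u(t)|^2\right]\dd t,\qquad T\le+\infty .
\end{equation}
The control is weighted too, so it is of no help to cancel the memory term with $u$. We always assume:
\begin{itemize}
\item[{\bf (W)}] $w\in C^1([0,\infty))$ is concave, $w(0)=0$, the function $tw'(t)$ is nondecreasing and unbounded, and $w(t)=O(t^\theta)$ for some $\theta<1$.
\end{itemize}
For example, $w$ may be equal for large $t$ to $ct^\gamma(\log t)^b+{\rm const}$, with $c>0$, $0<\gamma<1$, $b\in\R$. We put
\[
L^2_w=\{f:\ e^wf\in L^2(0,\infty)\},\qquad \I(T)=\int_1^T\frac{w(t)}{t^{3/2}}\dd t .
\]
The \emph{finite cost condition} {\bf (FCC)} holds if for every $x_0$ there is a control such that $x,u\in L^2_w$. The system is \emph{$w$-stabilizable} if there is a feedback
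\begin{equation}\label{eq:fb}
u(t)=\kappa_0x(t)+\int_0^t\kappa(t-s)x(s)\dd s,\qquad \kappa\in L^2_{\rm loc}([0,\infty)),
\end{equation}
which gives $x,x',u,u'\in L^2_w$ for every $x_0$. In this case $e^wx$ and $e^wu$ belong to $H^1(0,\infty)$, hence $|x(t)|+|u(t)|=o(e^{-w(t)})$. We prove the following facts.
\begin{itemize}
\item Let $\I(\infty)=\infty$ and let $N$ be \emph{any} kernel. If $x,x',u\in L^2_w$ can be achieved for every $x_0$, then $N$ is an exponential polynomial plus the derivative of a function which belongs to $L^2_w$ after division by a power of $1+t$ (Theorem~\ref{th:rigid}).
\item Let $\I(\infty)<\infty$. If the tail of $N$ is analytic and polynomially bounded in a sector, possibly with oscillating factors, then two rank conditions imply $w$-stabilizability. They hold whenever $B$ is onto (Theorem~\ref{th:stab}). The Riccati operators then converge as $T\to\infty$ and the limit gives the optimal feedback (Theorem~\ref{th:lq}).
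\item If the tail is $k(t)M$, with $k$ completely monotone and tending to zero, {\bf (FCC)} is equivalent to $w$-stabilizability and we characterize it (Theorem~\ref{th:cm}). The same threshold holds for the equation of viscoelasticity with a slowly decaying completely monotone kernel and a control distributed on the whole body (Theorem~\ref{th:pde}).
\item For a scalar equation with $B=1$ and a power kernel, the optimal cost from $x_0=1$ is asymptotic to $\I(T)^2/4\pi^2$, provided that $\I(\infty)=\infty$, $w(t)=O(\sqrt t)$ and $t^{-1/4}w(t)$ is eventually increasing (Theorem~\ref{th:growth}).
\end{itemize}
Take for instance $x'=-\int_0^t(1+t-s)^{-\beta}x(s)\dd s+u$, with any $\beta>0$. A feedback makes $x$ and $u$ decay faster than $\exp(-\sqrt t/\log^2t)$. If $x_0\ne0$, no control makes both of them $O(\exp(-\sqrt t/\log t))$.

Our tools are classical. The integral $\I(\infty)$ is the one which governs the Stieltjes moment problem and quasianalyticity in a half plane (see~\cite{Ca,Ko}). Its use to exclude an accumulation of zeros is Pavlov's idea in spectral theory~\cite{Pa}. Rapidly decreasing functions with vanishing moments go back to Stieltjes, and they are familiar in fractional calculus through the Lizorkin spaces~\cite{SKM}. The feedback comes from a Bezout identity, as in~\cite{Vi}, and one of our rank conditions is that of the servomechanism problem~\cite{Da}. To our knowledge, the threshold for controlled systems with memory and the growth law at the threshold are new.

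Section~\ref{sec:rigid} contains the preliminaries and the obstruction. The feedback is constructed in Section~\ref{sec:fb}. Completely monotone kernels are studied in Section~\ref{sec:cm} and the growth of the Riccati operator in Section~\ref{sec:growth}.

\section{The convolution algebra of the weight, and the rates which no control can achieve}\label{sec:rigid}

Functions are extended by zero to $t<0$. A hat denotes the Laplace transform, $\Pi=\{\Re s\ge0\}$ and $\ee(t)=e^{-t}$. The same symbol is used for a space of scalar functions and for the vectors and matrices with entries in it.

By {\bf (W)}, $w'$ is bounded and nonnegative, $tw'(t)\le w(t)$, $w(ct)\ge cw(t)$ for $0<c\le1$, and $w(t)/\log t\to\infty$. For $p\ge0$ we put
\[
\rho_p(t)=\frac{e^{w(t)}}{(1+t)^p},\qquad \|f\|_p=\|\rho_pf\|_{L^2(0,\infty)},\qquad \A_p=\{f:\|f\|_p<\infty\},
\]
and $\B_p=\mathbb C\delta+\A_p$. Thus $\A_0=L^2_w$. The elements of $\A_p$ have moments of every order, so their transforms are $C^\infty$ on $\Pi$.

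\begin{Lemma}\label{le:alg}
\begin{itemize}
\item[(a)] $\|f*g\|_p\le C_p\|f\|_p\|g\|_p$.
\item[(b)] A matrix over $\B_p$ whose transform has full row rank at every point of $\Pi\cup\{\infty\}$ has a right inverse over $\B_p$. The inverse can be chosen real if the matrix is real.
\item[(c)] Let $f\in\A_p$, $\sigma\in\Pi$ and $(S_\sigma f)(t)=-\int_t^\infty e^{\sigma(t-r)}f(r)\dd r$. Then $S_\sigma f=O(1/\rho_{p+1})$, so that $S_\sigma f\in\A_{p+2}$. Its transform is $(\hat f(s)-\hat f(\sigma))/(s-\sigma)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $1\le s\le t$ and $s_1=s^{1-\theta}$. Concavity gives
\[
w(t)+w(s)-w(t+s)\ge\int_0^s[w'(r)-w'(r+s)]\dd r\ge w(s_1)-s_1w'(s)\ge w(s_1)-C .
\]
The right side grows faster than any multiple of $\log s$. Hence
\[
\rho_p(t+s)\le C\,\frac{\rho_p(t)\rho_p(s)}{1+\min\{t,s\}},\qquad t,s\ge0 .
\]
Since $(1+s)^{-1}\in L^2$, the Young and Schwarz inequalities give (a).

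(b) By (a), $\B_p$ is a commutative Banach algebra in an equivalent norm. A character which vanishes on $\A_p$ is the evaluation of the transform at $\infty$. Any other character acts on $\A_p$ as $f\mapsto\int f\psi$, where $0\ne\psi/\rho_p\in L^2$ and $\psi(t+r)=\psi(t)\psi(r)$ a.e. So $\psi(t)=e^{-st}$, and $s\in\Pi$ because $w(t)=o(t)$. Therefore no character annihilates all the maximal minors $d_J$ of the matrix. By Gelfand's theorem, $\sum c_J*d_J=\delta$ for some $c_J\in\B_p$. Let $R_J$ be the adjugate of the $J$-th square submatrix, completed with zero rows. Then $\sum c_J*R_J$ is a right inverse. For a real matrix, so is its real part.

(c) The function $\rho_{p+1}$ is eventually increasing. Hence $\rho_{p+1}(t)\int_t^\infty|f|\le C\int_0^\infty\rho_{p+1}|f|\le C\|f\|_p$. The transform is computed from $(S_\sigma f)'=\sigma S_\sigma f+f$.
\end{proof}

Next we estimate the Cauchy transform of $f\in\A_0$ in terms of the moments:
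\[
F(z)=\int_0^\infty\frac{f(t)}{t-z}\dd t=-\sum_{i<j}\frac{m_i}{z^{i+1}}+\int_0^\infty\frac{(t/z)^jf(t)}{t-z}\dd t,\qquad m_i=\int_0^\infty t^if(t)\dd t .
\]
Fix $r\ge1$ and take $j=\lfloor rw'(r)\rfloor$. Since $w$ is a convex function of $\log t$, we have $w(t)\ge w(r)+rw'(r)\log(t/r)$. So $(t/r)^je^{-w(t)}\le re^{-w(r)}$ for $t\ge1$. The same holds for $t\le1$ with an additional factor $e^{w(1)}$. If $z=\zeta^2$ with $\Im\zeta\ge\eps>0$, the distance of $z$ from $[0,\infty)$ is at least $\eps^2$. At these points the Schwarz inequality gives $|F(z)|\le C_\eps\|f\|_0$ and
\begin{equation}\label{eq:cauchy}
|F(z)|\le\sum_{i<j}\frac{|m_i|}{r^{i+1}}+C_\eps\|f\|_0\,re^{-w(r)}\qquad\mbox{if }1\le r\le|z| .
\end{equation}
A first consequence is a form of Carleman's theorem.

\begin{Lemma}\label{le:carl}
Let $\I(\infty)=\infty$. If all the moments of $f\in\A_0$ vanish, then $f=0$.
\end{Lemma}

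\begin{proof}
The function $F(\zeta^2)$ is bounded and holomorphic for $\Im\zeta\ge1$. By~\eqref{eq:cauchy} with $r=|z|$,
\[
\int_{\R}\frac{\log|F((\xi+i)^2)|}{1+\xi^2}\dd\xi\le C-\int_\R\frac{w(\xi^2)}{1+\xi^2}\dd\xi=-\infty .
\]
Hence $F=0$, and so $f=0$.
\end{proof}

We can now prove the obstruction. No sign, smoothness or growth is required of the kernel.

\begin{Theorem}\label{th:rigid}
Let $\I(\infty)=\infty$. Assume that for every $x_0$ there is a control such that $u,x,x'\in L^2_w$. Then
\[
N=E+R',
\]
where $E$ is an exponential polynomial with exponents in $\Pi$, and $R$ is locally absolutely continuous with $(1+t)^{-p}R\in L^2_w$ for some $p$.
\end{Theorem}

\begin{proof}
We let $x_0$ run through the standard basis and obtain matrices $X,U$ with $X(0)=I$ and $X,X',U\in\A_0$. Put
\[
Z=\delta I+X'+X\in\B_0,\qquad d=\det Z,\qquad L=\ee*N,
\]
the determinant being computed with convolutions. Then $X=\ee*Z$ and $L*Z=X'-AX-BU\in\A_0$. We multiply by the adjugate of $Z$ and find $L*d\in\A_0$.

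Since $\hat d(\infty)=1$, the zeros of $\hat d$ in $\Pi$ form a compact set, and those with $\Re s>0$ have finite order. If $\hat d$ had a zero of infinite order at $i\omega$, all the moments of the nonzero function $e^{-i\omega t}(\ee*d)(t)$ would vanish, against Lemma~\ref{le:carl}. So every zero has finite order and, by Taylor's formula, is isolated in $\Pi$. Therefore there are finitely many zeros $s_1,\dots,s_l$, which we repeat according to their order.

We apply Lemma~\ref{le:alg}(c) $l$ times and see that
\[
\hat d_1(s)=\hat d(s)\prod_{j=1}^l\frac{s+1}{s-s_j}
\]
is the transform of an element $d_1\in\B_{2l}$. It has no zero in $\Pi\cup\{\infty\}$, so $d_1$ is invertible in $\B_{2l}$. Consequently $L$ is the convolution of $L*d*d_1^{-1}\in\A_{2l}$ with the $l$ factors $\delta+(1+s_j)e^{s_jt}$. For $f\in\A_p$ we have
\[
e^{s_jt}*f=\hat f(s_j)e^{s_jt}+S_{s_j}f .
\]
By induction $L=E_1+R_1$, where $E_1$ is an exponential polynomial with exponents $s_j$ and $R_1\in\A_{4l}$. Finally $N=L'+L=(E_1'+E_1)+(R_1+S_0R_1)'$.
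\end{proof}

\section{The cancellation of the tail of the kernel, the stabilizing feedback and the optimal control on the half line}\label{sec:fb}

We call a function $K$ \emph{sectorial} if, for some $\alpha\in(0,\pi/2)$, it is continuous on the closed sector $|\arg t|\le\alpha$, holomorphic in its interior, and $|K(t)|\le C(1+|t|)^q$ there. A rotation of the path of integration extends $\hat K$ holomorphically to $|\arg s|<\pi/2+\alpha$.

We shall use the Schwarz integral
\[
\Lambda_b(\eta)=\frac2\pi\int_0^\infty\frac{\eta\,b(\xi)}{\eta^2+\xi^2}\dd\xi,\qquad\Re\eta>0 .
\]
Its real part is the Poisson integral of the function $i\xi\mapsto b(|\xi|)$. The set $\{i\xi:|\xi|\ge|\eta|\}$ has harmonic measure $1/2$ at $\eta$. Hence
\begin{equation}\label{eq:half}
\Re\Lambda_b(\eta)\ge\tfrac12\,b(|\eta|)\qquad\mbox{if $b$ is nonnegative and nondecreasing.}
\end{equation}

Below the threshold, a single filter removes every sectorial tail.

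\begin{Lemma}\label{le:filter}
Let $\I(\infty)<\infty$. There is a real function $\phi$ with the following properties. For every $\eps\in(0,1]$, $\Phi_\eps=\delta+\eps\phi(\eps\,\cdot)$ belongs to $\B_0$. For every sectorial $K$, $K*\Phi_\eps\in\A_0$, with a bound which depends on $K$ only through $\alpha,q,C$. The transforms of $\Phi_\eps$ and $K*\Phi_\eps$ vanish at $0$.
\end{Lemma}

\begin{proof}
Choose a nondecreasing $v\ge0$ such that $v/w\to\infty$ and $\int_1^\infty v(t)t^{-3/2}\dd t<\infty$. Put $b(\xi)=2v(\xi^2)$ and
\[
F(z)=\frac1z\exp\left[\Lambda_b(2)-\Lambda_b\left(1+\sqrt{1-z}\right)\right].
\]
This function is holomorphic outside $[1,\infty)$, except for a simple pole at $0$ with residue $1$. It is continuous up to both sides of the cut. Since $|1+\sqrt{1-z}|^2\ge|z|$, inequality~\eqref{eq:half} gives $|zF(z)|\le Ce^{-v(|z|)}$. We define
\[
\phi(t)=\frac{F(t-i0)-F(t+i0)}{2\pi i}\quad(t>1),\qquad\phi(t)=0\quad(t\le1).
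\]
This function is real, because $F(\bar z)=\overline{F(z)}$.

For $t>1$ let $\Gamma_t$ be the boundary of $\{t-\zeta:\ |\arg\zeta|\le\alpha,\ |\zeta|\le2t\}$. We contract $\Gamma_t$ onto the pole and the segment $[1,t]$ and get
\[
K(t)+\int_0^tK(t-s)\phi(s)\dd s=\frac1{2\pi i}\int_{\Gamma_t}K(t-z)F(z)\dd z .
\]
On $\Gamma_t$ we have $|z|\ge t\sin\alpha$. So $(K*\Phi_1)(t)=O(t^qe^{-v(t\sin\alpha)})$. Now $(K*\Phi_\eps)(t)=(K(\cdot/\eps)*\Phi_1)(\eps t)$, and $v(ct)/w(t)\to\infty$ for every $c>0$. This proves that $\Phi_\eps\in\B_0$ and $K*\Phi_\eps\in\A_0$, with the stated bound.

The choice $K=t^j$ shows that $\hat\Phi_\eps(s)=O(s^{j+1})$ as $s\downarrow0$, for every $j$. The last assertion follows, because $\hat K(s)$ grows at most as a power of $1/s$.
\end{proof}

\subsection{The stabilizing feedback}

We consider kernels of the form
\begin{equation}\label{eq:tail}
N(t)=N_0(t)+K(t)C,\qquad K(t)=\sum_{\omega\in\Omega}e^{i\omega t}K_\omega(t).
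\end{equation}
Here $N_0$ is \emph{exponentially integrable}, i.e. $e^{ct}N_0\in L^1$ for some $c>0$. The matrix $C$ is $r\times n$, of rank $r$. The set $\Omega=-\Omega\subset\R$ is finite, the $K_\omega$ are sectorial, and $N_0$, $K$, $C$ are real. The rank conditions are
\begin{align}
\rank\left[\,sI-A-\hat N(s)\quad B\,\right]&=n,&&s\in\Pi\setminus i\Omega,\label{eq:R1}\\
\rank\begin{bmatrix}sI-A-\hat N_0(s)&B\\ C&0\end{bmatrix}&=n+r,&&s\in i\Omega .\label{eq:R2}
\end{align}

\begin{Theorem}\label{th:stab}
If $\I(\infty)<\infty$ and \eqref{eq:tail}--\eqref{eq:R2} hold, then system~\eqref{eq:sys} is $w$-stabilizable.
\end{Theorem}

\begin{proof}
Define the real element $\Theta\in\B_0$ by $\hat\Theta(s)=\prod_{\omega\in\Omega}\hat\Phi_\eps(s-i\omega)$. We have $\hat\Phi_\eps(s)=\hat\Phi_1(s/\eps)$ and $\hat\Phi_1(\infty)=1$. So the zeros of $\hat\Theta$ in $\Pi$ are at distance $O(\eps)$ from $i\Omega$. For small $\eps$, Lemma~\ref{le:filter} and continuity give:
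\begin{itemize}
\item[{\bf (F)}] $H=K*\Theta\in\A_0$, $\hat\Theta(\infty)=1$ and $\hat\Theta=0$ on $i\Omega$. At every zero of $\hat\Theta$ in $\Pi$, $\hat H$ vanishes and the matrix in~\eqref{eq:R2} has rank $n+r$.
\end{itemize}
From now on we use only {\bf (F)} and~\eqref{eq:R1}. Consider the equation
\begin{equation}\label{eq:bez}
\begin{bmatrix}\dfrac{sI-A-\hat N_0}{s+1}&-\dfrac{\hat H}{s+1}&-\dfrac B{s+1}\\[3mm] C&-\hat\Theta I&0\end{bmatrix}
\begin{bmatrix}\hat Z\\ \hat Y\\ \hat V\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.
\end{equation}
Its coefficients are transforms of real elements of $\B_0$. The matrix has rank $n+r$ at $\infty$ by inspection, and at the zeros of $\hat\Theta$ by {\bf (F)}. At the other points of $\Pi$ we have $\hat H=\hat K\hat\Theta$. There we subtract $\hat K/(s+1)$ times the second row from the first, and use~\eqref{eq:R1}. By Lemma~\ref{le:alg}(b), Eq.~\eqref{eq:bez} has a real solution $Z,Y,V\in\B_0$. Its first row gives $\hat Z(\infty)=I$.

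Put $X=\ee*Z$ and $U=\ee*V$. Then $X(0)=I$ and $X,X',U,U'\in\A_0$. The second row gives $CX=\Theta*\ee*Y$, and so the first row reads
\[
X'=AX+N*X+BU .
\]
The Volterra resolvent provides an inverse $Z^{-1}\in\delta I+L^2_{\rm loc}$. We define $\kappa_0\delta+\kappa=V*Z^{-1}$. Then $U=\kappa_0X+\kappa*X$, so that the solution of \eqref{eq:sys}, \eqref{eq:fb} is $x=Xx_0$, $u=Ux_0$.
\end{proof}

\begin{Remark}
The tail need not be known exactly. Replace $K$ with a real kernel $\tilde K$ of the same form, with the same $\Omega$, and keep the feedback. The function $Q=(\tilde K-K)*CX$ belongs to $\A_0$, because $CX$ contains the factor $\Theta$. If $\|\tilde K-K\|_{L^1}\|CX\|_{L^1}<1$, then $\delta I-Q$ is invertible over $\B_0$ by Lemma~\ref{le:alg}(b). The new closed loop is solved by $X*(\delta I-Q)^{-1}$ and $U*(\delta I-Q)^{-1}$. So it has the same rate of decay, even if $\tilde K-K$ decays only as a power.
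\end{Remark}

\subsection{The limit of the Riccati operators}

Following~\cite{P}, the state at time $\tau$ is a pair
\[
\Xi=(x^0,\tilde x)\in M^2_\tau=\R^n\times L^2(0,\tau;\R^n).
\]
The equation is solved for $t>\tau$ with $x(\tau)=x^0$ and $x=\tilde x$ on $(0,\tau)$. The minimum of the cost on $(\tau,T)$ is a bounded quadratic form $\langle P^T(\tau)\Xi,\Xi\rangle$. We call $P^T(\tau)$ the \emph{Riccati operator}. In the unweighted case its entries solve the Riccati system of~\cite{P,AB}; we shall not need the differential equations.

The form increases with $T$, and its limit is the infimum of the cost on $(\tau,\infty)$. Indeed, the limit does not exceed this infimum. If the limit is finite, the optimal controls, extended by zero, have a weak limit point in $L^2_w$. By lower semicontinuity on bounded intervals, the cost of this control does not exceed the limit. In particular, \emph{{\bf (FCC)} holds if and only if $P^T(0)$ is bounded as $T\to\infty$.}

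\begin{Theorem}\label{th:lq}
Let system~\eqref{eq:sys} be $w$-stabilizable. Then, for every $\tau\ge0$, the feedback~\eqref{eq:fb} gives a finite cost from every state in $M^2_\tau$, and $P^T(\tau)$ converges strongly to a bounded operator $P(\tau)$. The optimal control on $(\tau,\infty)$ is unique and satisfies
\begin{equation}\label{eq:opt}
u(t)=-e^{-2w(t)}B^*\left[P_0(t)x(t)+\int_0^tP_1(t,s)x(s)\dd s\right]\quad\mbox{a.e.},
\end{equation}
where the bracket is the $\R^n$ component of $P(t)\Xi_t$, and $\Xi_t=(x(t),x|_{(0,t)})$.
\end{Theorem}

\begin{proof}
Let $Xx_0$, $Ux_0$ be the closed loop solution from $x_0$ at time $0$. Let $x$ be the closed loop solution from $\Xi$, and define $u$ by~\eqref{eq:fb} for all $t>0$. Extend $\tilde x$ by zero, and let $D$ be the distributional derivative on $\R$. Then
\[
Dx-Ax-N*x-Bu=d,\qquad d=D\tilde x+x^0\delta_\tau-1_{(0,\tau)}(Ax+N*x+Bu).
\]
Hence $x=X*d$ and $u=U*d$. Since $DX,DU\in\B_0$, we get $\|x\|_0+\|u\|_0\le C_\tau\|\Xi\|$. So the increasing family $P^T(\tau)$ is bounded and converges strongly. The optimal control exists by the argument above, and it is unique by strict convexity.

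Now let $(x,u)$ be optimal. Its restriction to $(t,\infty)$ is optimal for $\Xi_t$. So it is orthogonal, in the weighted inner product, to the pairs of finite cost which start from the zero state. Therefore $\langle P(t)\Xi_t,\Xi'\rangle$ is the inner product of $(x,u)$ with \emph{any} pair of finite cost which starts from $\Xi'$. We take $\Xi'=(y^0,0)$ and the pair $(X(\cdot-t)y^0,U(\cdot-t)y^0)$. We find that the bracket in~\eqref{eq:opt} is
\[
p(t)=\int_t^\infty e^{2w(r)}\left[X^*(r-t)x(r)+U^*(r-t)u(r)\right]\dd r .
\]
If $h\in L^2$ has compact support in $(\tau,\infty)$, the pair $(X*Bh,\,h+U*Bh)$ starts from the zero state and has finite cost. Orthogonality gives $\int h^*(e^{2w}u+B^*p)\dd t=0$, which is~\eqref{eq:opt}.
\end{proof}

\section{Completely monotone kernels, and the characterization of the finite cost condition}\label{sec:cm}

In this section $k$ is a locally integrable completely monotone function:
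\[
k(t)=\int_{[0,\infty)}e^{-\lambda t}\dd\mu(\lambda),\qquad\mu\ge0,\qquad\int\frac{\dd\mu(\lambda)}{1+\lambda}<\infty .
\]
For every $\eps>0$, the contribution of $[0,\eps]$ is sectorial and that of $(\eps,\infty)$ is exponentially integrable. We first show that, for these kernels, vanishing moments are the only way to remove the tail.

\begin{Lemma}\label{le:cm}
Let $y$ be a scalar function such that $y\in\A_0$ and $\ee*k*y\in\A_0$.
\begin{itemize}
\item[(a)] If $\int_0^\infty y\ne0$, then $\int_1^\infty k^2e^{2w}<\infty$.
\item[(b)] If some moment of $y$ is not zero, then $k(t)-k(\infty)=O(t^pe^{-w(t)})$ for some $p$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $j$ be the order of the first nonzero moment, and let $z=S_0^jy\in\A_{2j}$. Then $\hat z=\hat y/s^j$ and $c=\int_0^\infty z\ne0$. For $0<\eps\le1/2$ put
\[
g(t)=\int_{[0,\eps]}\frac{e^{-\lambda t}}{1-\lambda}\dd\mu(\lambda),\qquad G=(-1)^jg^{(j)}\ge0 .
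\]
The difference $\ee*k-g$ decays exponentially, so $g*y\in\A_0$. After $j$ integrations by parts, $f=G*z$ is a linear combination of $g*y$ and $S_0y,\dots,S_0^jy$. Hence $f\in\A_{2j}$.

We have $0\le G(t-s)-G(t)\le(1-e^{-\eps s})G(t-s)$. With $z_\eps(s)=(1-e^{-\eps s})|z(s)|$, this gives
\[
|c|\,G(t)\le|f(t)|+(G*z_\eps)(t)+G(t)\int_t^\infty|z| .
\]
Fix $\eps$ so small that $C_{2j}\|z_\eps\|_{2j}\le|c|/4$, where $C_{2j}$ is the constant in Lemma~\ref{le:alg}(a). The last integral is less than $|c|/4$ for large $t$. We take norms on $(0,T)$ and obtain
\[
\tfrac12|c|\,\|G1_{(0,T)}\|_{2j}\le\|f\|_{2j}+C,
\]
with $C$ independent of $T$. So $G\in\A_{2j}$. For $j=0$ this proves (a). In general $g_0=g-g(\infty)=\pm S_0^jG\in\A_{4j}$. Since $g_0$ is nonincreasing, $g_0(t+1)\le\int_t^\infty g_0$, and (b) follows from Lemma~\ref{le:alg}(c).
\end{proof}

\begin{Theorem}\label{th:cm}
Let $N=N_0+kM$, where $N_0$ is exponentially integrable, $M\ne0$ is a constant matrix, $k(\infty)=0$ and $\int_1^\infty k^2e^{2w}=\infty$. The following are equivalent:
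\begin{itemize}
\item[(a)] {\bf (FCC)} holds;
\item[(b)] $P^T(\tau)$ converges strongly as $T\to\infty$, for every $\tau\ge0$;
\item[(c)] the system is $w$-stabilizable;
\item[(d)] the following three conditions hold:
\begin{itemize}
\item[(i)] $\rank[\,sI-A-\hat N(s)\quad B\,]=n$ for $s\in\Pi\setminus\{0\}$;
\item[(ii)] $(A+\hat N_0(0))\ker M+\operatorname{im}B=\R^n$;
\item[(iii)] either $\I(\infty)<\infty$, or $k(t)=O(t^pe^{-w(t)})$ for some $p$.
\end{itemize}
\end{itemize}
\end{Theorem}

\begin{proof}
We saw in Section~\ref{sec:fb} that (c) implies (b) and that (b) implies (a).

Assume (a), and let $x,u\in\A_0$ correspond to $x_0$. The identity
\begin{equation}\label{eq:lap}
(sI-A-\hat N(s))\hat x(s)-B\hat u(s)=x_0
\end{equation}
holds for $\Re s>0$, and by continuity on $\Pi\setminus\{0\}$. Since $x_0$ is arbitrary, we get (i). We convolve~\eqref{eq:sys} with $\ee$ and use $\ee*x'=x-\ee x_0-\ee*x$. We find $\ee*k*Mx\in\A_0$. Lemma~\ref{le:cm}(a), applied to each component, gives $M\hat x(0)=0$. As $s\downarrow0$ we have $s\hat k(s)\to k(\infty)=0$, and so $\hat k(s)M\hat x(s)\to0$. The limit of~\eqref{eq:lap} is
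\[
-(A+\hat N_0(0))\hat x(0)-B\hat u(0)=x_0,
\]
which proves (ii). Finally, choose $x_0$ with $Mx_0\ne0$. If $\I(\infty)=\infty$, a component of $Mx$ has a nonzero moment, by Lemma~\ref{le:carl}. Then Lemma~\ref{le:cm}(b) gives (iii).

Assume (d). Write $M=M_1C$, where $C$ has full row rank and $\ker C=\ker M$. Let $k_1$ be the contribution of $[0,1]$ to $k$, and include $(k-k_1)M$ in $N_0$; this does not affect (ii). Then~\eqref{eq:tail} holds with $K=k_1M_1$ and $\Omega=\{0\}$. Conditions (i) and (ii) are~\eqref{eq:R1} and~\eqref{eq:R2}. If $\I(\infty)<\infty$, Theorem~\ref{th:stab} gives (c).

Otherwise $k(t)=O(t^pe^{-w(t)})$. We split the integral which defines $k_1^{(j)}$ at $\lambda=2w(t)/t=O(t^{\theta-1})$ and get
\[
|k_1^{(j)}(t)|\le(2w(t)/t)^jk(t)+k_1(0)e^{-2w(t)} .
\]
So $k_1^{(j)}\in\A_0$ for some $j\ge1$. Take $\hat\Theta=s^j/(s+1)^j$. Up to exponentially decaying terms, $k_1*\Theta$ is the convolution of $k_1^{(j)}$ with $j$ copies of $\ee$. Its transform vanishes at $0$, the only zero of $\hat\Theta$. Thus {\bf (F)} holds, and the proof of Theorem~\ref{th:stab} gives (c).
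\end{proof}

\begin{Remark}
We add three comments.
\begin{itemize}
\item In the remaining case $\int_1^\infty k^2e^{2w}<\infty$ no filter is needed. We have $N\in L^1$ and $\ee*N\in\A_0$. Identity~\eqref{eq:lap}, and Eq.~\eqref{eq:bez} with $r=0$ and $N_0=N$, show that (a)--(c) are equivalent to condition (i) on all of $\Pi$.
\item Condition (ii) does not require that $B$ be onto. It holds for $y''=-k*y+u$. It fails for $y''=-k*y'+u$, where $\int_0^\infty y'=-y(0)$ cannot be cancelled.
\item The choice of the state space matters. Let $n=1$ in Theorem~\ref{th:cm}, and prescribe at time $0$ the value $x(0)=0$ and the past history $1_{(-\tau,0)}$. Lemma~\ref{le:cm}(a), with the origin moved to $-\tau$, shows that a finite cost requires $\int_0^\infty x=-\tau$. So the cost is at least $c\tau^2$, while the squared norm of the state is $\tau$. Hence the value function is not a bounded form on the usual semigroup state space $\R\times L^2(-\infty,0)$, even when it is bounded on every $M^2_\tau$.
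\end{itemize}
\end{Remark}

\subsection{A distributed system}

Let $L\ne0$ be a nonnegative selfadjoint operator in a real separable Hilbert space $\mathcal H$. We consider
\begin{equation}\label{eq:pde}
x'=-\int_0^tk(t-s)Lx(s)\dd s+u(t),\qquad x(0)=x_0\in\mathcal H,\quad u(t)\in\mathcal H,
\end{equation}
whose mild solutions are defined by the spectral theorem. For $L=-\Delta$ this is the Gurtin--Pipkin equation, or the equation for the velocity of a viscoelastic body. Here $k(\infty)>0$ is allowed.

\begin{Theorem}\label{th:pde}
Assume that there is no $p$ such that $k(t)-k(\infty)=O(t^pe^{-w(t)})$. Then~\eqref{eq:pde} satisfies {\bf (FCC)} if and only if $\I(\infty)<\infty$.
\end{Theorem}

\begin{proof}
Let {\bf (FCC)} hold. Take $x_0\ne0$ with compact spectral support in $(0,\infty)$, and put $y=\langle x,Lx_0\rangle$. Then $y(0)>0$ and $\langle x,x_0\rangle'=-k*y+\langle u,x_0\rangle$. So $y$ and $\ee*k*y$ belong to $\A_0$. All the moments of $y$ vanish by Lemma~\ref{le:cm}(b), and $\I(\infty)<\infty$ by Lemma~\ref{le:carl}.

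Conversely, for $\nu\ge0$ let $z_\nu$ solve $z'=-z-\nu k*z$, $z(0)=1$. The control $u=-x+\phi x_0$ gives $x=(z_L*\Phi_1)x_0$. So it is sufficient to bound $\|z_\nu*\Phi_1\|_0$ uniformly in $\nu$. We have $\hat z_\nu=1/d$, where
\[
d(s)=s+1+\nu\hat k(s),\qquad\hat k(s)=\int\frac{\dd\mu(\lambda)}{s+\lambda}.
\]
Since $k$ is of positive type, $|z_\nu|\le1$. So $1/d(1+iy)$ is bounded in $L^2(\R)$, uniformly in $\nu$.

Let $s=\sigma+iy$ with $-1/4\le\sigma\le1$ and $|y|\ge1/4$, and put $q=\nu\int|s+\lambda|^{-2}\dd\mu$. Then
\[
\Re d(s)\ge1+\sigma(1+q),\qquad\Im d(s)=y(1-q).
\]
We use the first relation if $q\le2$ and the second if $q\ge2$, and get $|d(s)|\ge(1+q)/12$. Moreover $|d(1+iy)-d(s)|\le\frac54(1+q)$. Hence $|d(1+iy)|\le16|d(s)|$.

If $|\arg s|\le3\pi/4$, the same is true of $\hat k(s)$, so that $|1+\nu\hat k(s)|\ge\sqrt2/2$. Hence $|d(s)|\ge\sqrt2/4$ in this sector for $|s|\le\sqrt2/4$. Finally, $\Re d\ge1$ on $\Pi\setminus\{0\}$.

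So we can move the inversion integral to the path which consists of the two segments from $0$ to $(-1\pm i)/4$ and the two half lines $\Re s=-1/4$, $|\Im s|\ge1/4$. The segments contribute an entire function which is bounded for $|\arg t|\le\pi/4$. By Plancherel's theorem, the half lines contribute $e^{-t/4}$ times a function in $L^2$. Both bounds are uniform in $\nu$. We apply Lemma~\ref{le:filter} to the first term and Lemma~\ref{le:alg}(a) to the second.
\end{proof}

\section{The growth of the Riccati operator at the threshold}\label{sec:growth}

When {\bf (FCC)} fails, $P^T(0)$ is unbounded. We now show that, at the threshold, the integral $\I(T)$ also measures its growth.

\begin{Theorem}\label{th:growth}
Let $n=m=1$, $B=1$, $A\in\R$ and $N(t)=M(t_0+t)^{-\beta}$, where $M\ne0$, $t_0\ge0$, $\beta>0$, and $\beta<1$ if $t_0=0$. Assume that $\I(\infty)=\infty$, that $w(t)=O(\sqrt t)$ and that $t^{-1/4}w(t)$ is increasing for large $t$. Then
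\[
P^T(0)\sim\frac1{4\pi^2}\left(\int_1^T\frac{w(t)}{t^{3/2}}\dd t\right)^2,\qquad T\to\infty .
\]
In particular, $P^T(0)\sim(c\log T)^2/4\pi^2$ if $w(t)=c\sqrt t+{\rm const}$ for large $t$.
\end{Theorem}

The proof occupies the rest of the section. Constants do not depend on $T$, which is assumed large. Both bounds reduce to the extremal property of the Bessel reproducing kernel. The facts on Bessel functions which we use are in~\cite{Wa}.

\subsection{The upper bound}

Let $R=\sqrt T$, $\chi(r)=\min\{\max\{r,1\},2\}$ and
\[
b(\xi)=\chi(\xi/R)\,w\left(\min\{\xi,2R\}^2\right),\qquad a=\frac2\pi\int_0^\infty\frac{b(\xi)}{\xi^2}\dd\xi=\frac{\I(T)}\pi+O(1).
\]
The function $w(|\eta|^2)$ is subharmonic. On the boundary of the half disc $\Re\eta\ge0$, $|\eta|\le2R$ it does not exceed $\Re\Lambda_b$; on the arc this follows from~\eqref{eq:half}. Hence
\begin{equation}\label{eq:major}
\Re\Lambda_b(\eta)\ge w(|\eta|^2)\qquad\mbox{in this half disc.}
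\end{equation}
Put $\psi(\eta)=a\eta-\Lambda_b(\eta)$. An integration by parts gives $\psi'(\eta)=\eta\Lambda_{b'/\xi}(\eta)$. Since $0\le b'(\xi)\le C\min\{\xi,1\}$, the function $\Lambda_{b'/\xi}$ is bounded in the Hardy space $H^2$, uniformly in $T$. So $\psi$ is continuous for $\Re\eta\ge0$, locally absolutely continuous on the imaginary axis, and $\psi(0)=0$. For $0\le t\le T$ we write $\Psi(t)=\psi(i\sqrt t)=-w(t)+i\vartheta(t)$. Then $\Psi'(t)=-\frac12\Lambda_{b'/\xi}(i\sqrt t)$, and therefore
\begin{equation}\label{eq:Psi}
\int_0^T|\Psi'(t)|^2t^{-1/2}\dd t\le C,\qquad|\vartheta(t)|\le Ct^{3/4}.
\end{equation}

Fix $\eps>0$ and a nonnegative $\varphi\in C_c^\infty(1,1+\eps)$ with integral $1$. Let
\begin{align*}
G(\eta)&=-\frac2\pi\int\varphi(\sigma){\rm K}_0(\sigma\eta)\dd\sigma,\\
g(t)&=G(i\sqrt t)=\int\varphi(\sigma)\left[{\rm Y}_0+i{\rm J}_0\right](\sigma\sqrt t)\dd\sigma .
\end{align*}
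The function $G$ has a logarithmic singularity at $0$. The $j$-th derivative of $e^\eta{\rm K}_0(\eta)$ is $O(|\eta|^{-j-1/2})$ at infinity in $\Re\eta\ge0$. So repeated integrations by parts in $\sigma$ give
\begin{equation}\label{eq:G}
|e^\eta G(\eta)|\le C|\eta|^{-1/2}(1+|\eta|)^{-4}\quad(\Re\eta\ge0),\qquad|g'(t)|\le C/t .
\end{equation}
From $\int_0^\infty{\rm J}_1(\xi)^2\xi^{-1}\dd\xi=1/2$ we see that the derivative of ${\rm J}_0(\sigma\sqrt t)$ has norm $\sigma/2$ in $L^2(0,\infty)$. Hence $\|\Im g'\|_{L^2}\le(1+\eps)/2$.

We choose the trajectory
\[
x(t)=\Im\left[e^{\Psi(t)}g(a^2t)\right],\qquad u=x'-Ax-N*x .
\]
By~\eqref{eq:Psi} and~\eqref{eq:G}, $x(0+)=1$ and
\[
e^{w(t)}|x'(t)|\le a^2|\Im g'(a^2t)|+C\,\frac{\min\{t^{3/4},1\}}t+Ct^{-1/4}|\Psi'(t)| .
\]
So $\|e^wx'\|_{L^2(0,T)}\le(1+\eps)a/2+O(1)$.

It remains to estimate the memory term. Let $F(z)=e^{\psi(\eta)}G(a\eta)$, with $\eta=\sqrt{-z}$. Then $F(t-i0)-F(t+i0)=2ix(t)$, and Cauchy's theorem gives
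\[
(N*x)(t)=\frac1{2i}\int_{|z|=t}N(t-z)F(z)\dd z .
\]
By~\eqref{eq:major} and~\eqref{eq:G}, $|F|\le Ce^{-w(t)}t^{-1/4}(1+t)^{-2}$ on this circle. The integral of $|N(t-z)|$ on the circle is at most $C(1+t)$. So $e^wx$ and $e^w(N*x)$ are bounded in $L^2(0,T)$. We conclude that $\sqrt{P^T(0)}\le(1+\eps)a/2+O(1)$. Since $\eps$ is arbitrary, this is the required upper bound.

\subsection{The lower bound}

Now let $a=\I(T)/\pi=O(\log T)$, and let $(x,u)$ be the optimal pair with $x(0)=1$. By the upper bound, its weighted norm on $(0,T)$ is $O(a)$. Put $y=x1_{(0,T/4)}$. Let $m_j$ be the moments of $y$ and let $F$ be its Cauchy transform.

\medskip
\emph{Step 1: the moments are small.} On $(T/4,T)$ we have $N*y=x'-f$, where $f=Ax+u+N*(x-y)$. The norms of $x$ and $f$ in $L^2(T/4,T)$ are at most $CT^2e^{-w(T/4)}$. Moreover $(N*y)'=O(a)$ on $[T/3,T]$. We average the identity against a mollifier of width $h=e^{-w(T/4)/2}$ and obtain
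\[
|(N*y)(t)|\le CT^2\left(h+h^{-3/2}e^{-w(T/4)}\right)\le CT^2e^{-w(T)/16},\qquad\tfrac25T\le t\le\tfrac45T .
\]
Consider
\[
H(z)=\int_0^{T/4}(1-s/z)^{-\beta}y(s)\dd s=\sum_{j\ge0}\frac{\Gamma(\beta+j)}{\Gamma(\beta)\,j!}\,\frac{m_j}{z^j}.
\]
This function is holomorphic and $O(a)$ for $|z|\ge T/3$, infinity included. Since $(N*y)(t)=N(t)H(t_0+t)$, we have $|H|\le e^{-w(T)/20}$ on $[T/2,3T/4]$. The geometry does not depend on $T$ after scaling. So the two constants theorem gives $|H|\le e^{-cw(T)}$ on $|z|=T$, for some $c>0$. Cauchy's inequalities yield
\begin{equation}\label{eq:mom}
|m_j|\le C(2T)^je^{-cw(T)},\qquad j\ge0 .
\end{equation}

\emph{Step 2: the Cauchy transform is small.} For $r_0\le r\le T$, with $r_0$ fixed and large, we have $w(r)\le(r/T)^{1/4}w(T)$. So there is $c_1\in(0,1)$ such that
\[
w(r)\left(1+\log(2T/r)\right)\le cw(T),\qquad r_0\le r\le c_1T .
\]
The sum in~\eqref{eq:cauchy} has at most $w(r)$ terms. By~\eqref{eq:mom}, for these $r$ it is at most $Ce^{-cw(T)}(2T/r)^{w(r)}\le Ce^{-w(r)}$. Therefore, for fixed $\eps\in(0,1)$,
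\[
|\zeta^{-2}F(\zeta^2)|\le C_\eps a\exp\left[-w\left(\min\{|\zeta|^2,c_1T\}\right)\right],\qquad\Im\zeta\ge\eps .
\]
We apply the Poisson inequality in this half plane at $\zeta=\xi+i$:
\[
\log|\zeta^{-2}F(\zeta^2)|\le\log(C_\eps a)-\frac{1-\eps}\pi\int_{s^2\le c_1T}\frac{w(s^2)}{(s-\xi)^2+1}\dd s .
\]
We keep only the range $|s|\ge(1+|\xi|)/\eps$, where the denominator is at most $(1+\eps)^2s^2$. Since $w(s^2)\le C|s|$, the integral of $w(s^2)/(\pi s^2)$ over the range kept is at least $a-C_\eps-C\log(1+|\xi|)$. Hence
\begin{equation}\label{eq:gap}
|F((\xi+i)^2)|\le C_\eps a(1+|\xi|)^Ce^{-\sigma_1a},\qquad\sigma_1=\frac{1-\eps}{(1+\eps)^2}.
\end{equation}

\emph{Step 3: the initial layer.} Let $\ell=\liminf P^T(0)/a^2$ and $x_T(t)=x(t/a^2)$. The equation gives $\|x'\|_{L^2(0,1)}=O(a)$. So $x_T'$ is bounded in $L^2(0,a^2)$, and $|x_T(t)|\le1+C\sqrt t$ on that interval. For each fixed $t_1$ it follows that $x'=u+O(1)$ on $(0,t_1/a^2)$. Along a suitable sequence, $x_T$ converges locally uniformly to a function $x_\infty$ such that
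\[
x_\infty(0)=1,\qquad\int_0^\infty|x_\infty'|^2\dd t\le\ell .
\]

Take a real $\varphi\in C_c^\infty(0,1)$ and let $g(z)=\int_0^1\varphi(\sigma){\rm J}_0(\sigma\sqrt z)\,\sigma\dd\sigma$. The function $g(\zeta^2)$ is the Fourier transform of a smooth even function supported in $[-\sigma_0,\sigma_0]$, for some $\sigma_0<1$. Hence
\[
|g(\zeta^2)|+|g'(\zeta^2)|\le C_je^{\sigma_0|\Im\zeta|}(1+|\zeta|)^{-j}\qquad\mbox{for every }j .
\]
Choose $\eps$ so that $\sigma_1>\sigma_0$. We represent $a^2g'(a^2t)$ by Cauchy's formula on the parabola $\Gamma=\{\zeta^2:\Im\zeta=1\}$. By~\eqref{eq:gap},
\[
\left|\int_0^\infty y(t)\,a^2g'(a^2t)\dd t\right|\le\frac{a^2}{2\pi}\int_\Gamma|F(z)|\,|g'(a^2z)|\,|\mathrm dz|\le Ca^3e^{-(\sigma_1-\sigma_0)a}\to0 .
\]
In the integral on the left, the contribution of $t>1$ tends to zero, because $\|y\|_{L^1}=O(a)$ and $g'$ decreases rapidly. The contribution of $(0,1)$ tends to $\int_0^\infty x_\infty g'$, by dominated convergence. So this last integral is zero, i.e. $g(0)=-\int_0^\infty x_\infty'g$. The Schwarz inequality and the Parseval identity for the Hankel transform give
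\[
\left(\int_0^1\varphi(\sigma)\sigma\dd\sigma\right)^2=g(0)^2\le\ell\int_0^\infty g^2\dd t=2\ell\int_0^1\varphi(\sigma)^2\sigma\dd\sigma .
\]
We let $\varphi$ increase to $1$ on $(0,1)$ and find $\ell\ge1/4$. Since $a=\I(T)/\pi$, this completes the proof of Theorem~\ref{th:growth}.\qed

\begin{Remark}
The constant $1/4\pi^2$ does not depend on $A$, on the exponent $\beta$, or on the size and sign of $M$. For $M=0$, instead, $P^T(0)$ is bounded. So at the threshold an arbitrarily weak power tail has, to leading order, the same cost as a strong one.
\end{Remark}

\end{document}
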